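\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Tables for asymmetric numeral systems:\\ the best symbol spread is NP-hard to find, but for given counts it can be matched in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compression rate of a tabled asymmetric numeral system (tANS) depends on how symbols are spread over its states. There are exponentially many spreads, and they have been chosen by heuristics or by exhaustive search. We prove that finding the best spread for a memoryless source is NP-hard when the alphabet is part of the input. This holds whether the symbol counts are prescribed or free.

The rate of the best spread can nevertheless be reached efficiently. It is enough to drop the convention that the appearances of a symbol are numbered from left to right, which changes neither the coding steps nor the size of the table. For given counts and rational probabilities we construct, in time polynomial in the number of states and the input length, a table and an initial state whose rate is at most that of every spread with these counts. The same is done jointly for all tables of an irreducible finite context source. For a memoryless source on an alphabet of fixed size, the counts can be optimized as well.

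The proofs rest on a duality: every spread defines an arithmetic coder which, for suitable initial states, produces the same number of digits on every message. It also gives a simple test for memoryless sources. A table with a nonincreasing stationary distribution is at least as good as all spreads with its counts, and a damped sorting iteration reaches such a table after finitely many steps.
\end{abstract}

\section{Introduction}
A prefix code is specified by a tree, and Huffman's algorithm finds the best tree for a given distribution. The tANS coder of Duda \cite{duda}, which is used for example in Zstandard and LZFSE, is specified by a word. Each symbol receives a number of states, its \emph{count}, and the symbols are written over the states in some order, the \emph{spread}. The appearances of every symbol are then numbered from left to right, and this determines the automaton. Different spreads give different distances $\Delta H$ from the Shannon entropy.

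No counterpart of Huffman's algorithm has been available here. The difficulty is that the rate is an average over the stationary distribution of the automaton, and exchanging two letters of the spread can change this whole distribution. For 17 states and counts $(10,5,2)$, the optimum was found in \cite{duda} by evaluating all 408408 spreads. Efficient generation of good tables, also when the true probabilities are not proportional to the counts, is the first open question in the conclusions of that paper. Correlated sources are the next one. The optimization problem is written explicitly in \cite[Eq.~(13)]{duda21}, where it is suggested that it requires exponential time.

Later work went in two directions. The first is local improvement. Dub\'e and Yokoo \cite{dy} repeatedly reorder the spread by sorting the stationary probabilities, and a related iteration is proposed in \cite{duda21}. Blanes et al.\ \cite{blanes} and Pieprzyk et al.\ \cite{piep} use randomized local search. These methods carry no guarantee of reaching the best rate. The second direction is to bound $\Delta H$ for particular constructions \cite{kos,steiner,yi}. The tables of Steiner, De Vita and Bezati \cite{steiner} attain the optimal worst case bound on discrepancy, which is a different objective from the rate.

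We will see that the complexity of the problem depends on the numbering of appearances. The coding steps never use the fact that this numbering goes from left to right: any numbering gives a valid table of the same size. Our results for a memoryless source are as follows.

\begin{center}
\begin{tabular}{l|c|c}
task & counts given & counts free\\ \hline
find the best spread & NP-hard & NP-hard\\
find a table at least as good as every spread & polynomial & polynomial for\\
 & & fixed alphabet size
\end{tabular}
\end{center}

The first row is Theorem \ref{hard} and the second is Theorem \ref{main}. The latter has no error term and needs no relation between counts and probabilities. The table it finds can be much better than every spread (Section \ref{ex}), although we do not claim that it is the best among all numberings. Theorem \ref{ctx} extends the construction to sources with contexts. Theorem \ref{sorted} shows that whenever a sorting heuristic arrives at a spread whose stationary distribution is already sorted, this spread is a global optimum for its counts.

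The starting point is that a spread can also be read as a rule for dividing the range in arithmetic coding (AC). The two coders process the message in opposite directions, yet they produce the same number of digits (Theorem \ref{dual}). This gives a general reason for coincidences like the one noticed numerically in \cite[Section 4.3]{duda}, between small ANS automata and quasi arithmetic coding. The relation between the two methods was also studied by Gibbons \cite{gib}, from the side of program derivation. In AC every range can choose its division separately. This leads to a linear program, whose solution can be rounded to an ANS table without loss.

Several ingredients come from elsewhere. The duality is a cyclic form of Siegmund's duality for monotone Markov processes \cite{sieg}. Describing an average cost by linear inequalities is standard for Markov decision processes \cite{manne}. Rounding one parameter at a time is in the spirit of pipage rounding \cite{pipage}, and the idea of sorting is taken from \cite{dy,duda21}.

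\section{Basic concepts}
We will write $[\,\cdot\,]$ for the indicator of a condition and $\lg$ for $\log_2$. Intervals consist of integers, distributions are row vectors and functions are column vectors.

\subsection{Tables and their rates}
The source is memoryless, with $n\ge2$ symbols of probabilities $p_s>0$. Fix a base $b\ge 2$ and positive integer \emph{counts} $l_s$ with sum $l$. Put
$$I=[l,bl),\qquad I_s=[l_s,bl_s),\qquad \mathcal P=\{(s,y):y\in I_s\}.$$
Both $I$ and $\mathcal P$ have $L=(b-1)l$ elements. A \emph{table} is a bijection $C:\mathcal P\to I$. To encode $s$ from a state $x\in I$, let
$$k_s(x)=\lfloor\log_b(x/l_s)\rfloor,\qquad y_s(x)=\lfloor x/b^{k_s(x)}\rfloor\in I_s.$$
The encoder outputs the lowest $k_s(x)$ digits of $x$ and moves to $C(s,y_s(x))$. The decoder recovers $(s,y)$ using $C^{-1}$ and appends digits to $y$ until it is in $I$. This inverts the encoding step for every bijection $C$.

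A table is \emph{ordered} if each $C(s,\cdot)$ is increasing. Ordered tables are exactly the tables defined in \cite{duda} by symbol spreads.

Let $k(x)=\sum_sp_sk_s(x)$, and let $A$ be the stochastic $I\times\mathcal P$ matrix with entries $p_s[y=y_s(x)]$. Neither depends on the table. The state of the encoder is a Markov chain with matrix $A\Pi_C$, where $\Pi_C$ is the permutation matrix of $C$. For a stochastic matrix $P$ on $I$ define
$$r(P)=\min\{\pi k:\ \pi \textrm{ is a stationary distribution of }P\},\qquad r(C)=r(A\Pi_C).$$
The minimum is attained on a closed communicating class, and for rational $P$ we can find it in polynomial time by solving one linear system per class. An encoder started in that class uses asymptotically $r(C)$ digits per symbol. We call $r(C)$ the \emph{rate}. For ordered tables we will see that the initial state does not matter.

\subsection{Arithmetic coders}
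A \emph{split} of $z$ is a vector $(a_s)$ of positive integers with sum $z$. A \emph{rule} $a$ assigns a split $a(z)$ to every $z\in I$. It defines an arithmetic coder in the usual way \cite{rl}. The coder holds an interval of length $z\in I$, divides it into parts of lengths $a_s(z)$ and keeps the part of the current symbol. It then multiplies the scale by $b$ until the length is again in $I$. Each multiplication produces one digit. Carries may change the values of earlier digits, but not their number.

For an integer $1\le a<bl$, let $d(a)\ge0$ and $\overline a$ be defined by $\overline a=b^{d(a)}a\in I$. The length is then a Markov chain: with probability $p_s$ it moves from $z$ to $\overline{a_s(z)}$, producing $d(a_s(z))$ digits. The rate $r(a)$ is the least mean number of digits per step over the stationary distributions of this chain.

We say that a rule \emph{fits} the counts if $l_s\le a_s(z)\le bl_s$ for all $s,z$. For example, any rule which rounds each $zl_s/l$ up or down fits them. An ordered table defines the fitting rule
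\begin{equation}\label{rule}
a_s(z)=l_s+|\{y\in I_s:\ C(s,y)<z\}|.
\end{equation}
This rule is \emph{nested}: every $a_s(z)$ is nondecreasing in $z$.

\subsection{Duality}
The single steps of the two coders are related by the following identity.

\begin{lemma}\label{step}
If $x\in I$ and $a<bl$ is an integer with $l_s\le a\le bl_s$, then
\begin{equation}\label{id}
k_s(x)+[a\le y_s(x)]=d(a)+[\overline a\le x].
\end{equation}
\end{lemma}
\begin{proof}
Both sides equal $\lfloor\log_b(x/a)\rfloor+1$. For the left side, write $k=k_s(x)$. Then $ab^{k-1}\le l_sb^k\le x<ab^{k+1}$, and $ab^k\le x$ holds exactly when $a\le y_s(x)$. For the right side, use $1/b<x/\overline a<b$.
\end{proof}

Take an ordered table with its rule (\ref{rule}), and a message $s_1\dots s_T$. The arithmetic coder reads it forward, through lengths $z_0,\dots,z_T$. The ANS encoder reads it backward, through states $x_T,\dots,x_0$. Since the table is ordered, $a_s(z)\le y$ is equivalent to $z\le C(s,y)$. So (\ref{id}) becomes
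$$k_{s_t}(x_t)+[z_{t-1}\le x_{t-1}]=d(a_{s_t}(z_{t-1}))+[z_t\le x_t].$$
Summing over $t$, we obtain:

\begin{theorem}\label{dual}
For an ordered table, its rule and any message,
$$(\textrm{number of ANS digits})-(\textrm{number of AC digits})=[z_T\le x_T]-[z_0\le x_0],$$
where the final contents of the registers are not counted. The two numbers are equal for the initial values $z_0=l$ and $x_T=bl-1$.
\end{theorem}

In particular, the difference is always at most one in absolute value. Hence all stationary distributions of either chain give the same rate, and $r(C)=r(a)$.\\

\noindent\textbf{Example:} Take $b=2$, $p=(3/4,1/4)$ and the spread $0100$ on $I=\{4,5,6,7\}$. The stationary distribution of ANS is $(36,28,27,21)/112$, and the rate is $23/28$. The rule has $a(4)=(3,1)$ and $a(6)=(4,2)$. Its chain stays on the lengths 4 and 6, with probabilities $4/7$ and $3/7$, and the rate is again $\frac47\cdot\frac54+\frac37\cdot\frac14=23/28$.

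\section{Construction of a table in polynomial time}
A rule which is not nested does not come from a spread. We will now show that every fitting rule is still matched by some table.

\subsection{Linear program}
For $u\in\mathbb R^{\mathcal P}$ and $v\in\mathbb R^I$, write $u\prec v$ if the sum of the $i$ largest entries of $u$ is at most that of $v$ for every $i$, with equality for $i=L$. Consider the problem of minimizing $\lambda$ over $(\lambda,u,v)$ such that
\begin{equation}\label{lp}
v\textrm{ is nondecreasing},\qquad u\prec v,\qquad k(x)+(Au)(x)\le\lambda+v(x)\quad(x\in I).
\end{equation}
Intuitively, $v(x)$ is the future cost of the state $x$, and $u(s,y)$ is the cost of the state assigned to $(s,y)$.

This is a linear program with $O(L^2)$ variables and constraints. Indeed, the $i$ largest entries of $v$ are its last $i$ entries, so their sum $V_i$ is linear. The $i$ largest entries of $u$ have sum at most $V_i$ exactly when there are a number $\tau$ and a vector $\xi\ge0$ with $\xi\ge u-\tau$ and $i\tau+\sum\xi\le V_i$. Denote the optimal value by $\lambda^*$.

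\begin{lemma}\label{feas}
For every fitting rule $a$, the system (\ref{lp}) has a solution with $\lambda=r(a)$ and $0\le v\le1$.
\end{lemma}
\begin{proof}
Let $\mu$ be a stationary distribution attaining $r(a)$, and put
$$v(x)=\sum_z\mu(z)[z\le x],\qquad u(s,y)=\sum_z\mu(z)[a_s(z)\le y].$$
Since the rule fits, there are $\sum_s(bl_s-a_s(z))=bl-z$ pairs $(s,y)\in\mathcal P$ with $a_s(z)\le y$. Thus any $i$ entries of $u$ sum to at most $\sum_z\mu(z)\min(i,bl-z)=V_i$, with equality for $i=L$.

Now average (\ref{id}), with $a_s(z)$ in place of $a$, over independent $z\sim\mu$ and $s\sim p$. The new length $\overline{a_s(z)}$ again has distribution $\mu$, so we get $k+Au=r(a)+v$.
\end{proof}

\subsection{Rounding}
A \emph{transfer} is a matrix $T(t)=(1-t)\,\mathrm{Id}+tE$, where $0\le t\le1$ and $E$ exchanges two coordinates. By the lemma of Muirhead and Hardy, Littlewood and P\'olya \cite[Lemma 2.B.1]{moa}, $u\prec v$ implies
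\begin{equation}\label{dec}
u=Mv,\qquad M=\Pi\,T_1(t_1)\cdots T_q(t_q),\qquad q<L,
\end{equation}
with a permutation matrix $\Pi$ and transfers $T_i$. The proof is an algorithm: sort both vectors, then repeatedly move mass between two coordinates of $v$ so that one more coordinate agrees with $u$. The intermediate vectors keep the common denominator of $u$ and $v$, so for rational input this takes polynomial time.

The matrix $M$ is doubly stochastic and can be seen as a randomized table. Multiplying the last inequality of (\ref{lp}) by a stationary distribution of $AM$ gives
\begin{equation}\label{rand}
r(AM)\le\lambda .
\end{equation}
In particular $\lambda^*\ge0$, so the program has an optimal solution. It remains to remove the randomness. The advantage of the product form (\ref{dec}) is that each $t_i$ changes $AM$ in a direction of rank at most one.

\begin{lemma}\label{rank}
Let $P_0,P_1$ be stochastic matrices such that $P_1-P_0$ has rank at most one, and let $P_t=(1-t)P_0+tP_1$. Then $\min(r(P_0),r(P_1))\le r(P_{t_0})$ for every $0\le t_0\le1$.
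\end{lemma}
\begin{proof}
We may assume $0<t_0<1$. The closed communicating classes of $P_t$ are the same for all $0<t<1$. Let $F$ be one which attains $r(P_{t_0})$, and let $\pi_t$ be the stationary distribution of $P_t$ on $F$. By the cofactor formula, $\pi_t(x)$ is proportional to the principal minor of $\mathrm{Id}-P_t$ on $F\setminus\{x\}$, and these minors are positive. By the rank assumption they are affine in $t$.

So $\pi_tk$ is a ratio of two affine functions with positive denominator, and is therefore monotone for $0<t<1$. Move $t$ from $t_0$ toward an endpoint in a direction in which it does not increase. A limit point of $\pi_t$ is stationary for $P_0$ or $P_1$, and its cost is at most $r(P_{t_0})$.
\end{proof}

\subsection{Algorithm}
We can now put these steps together.\\

\noindent\textbf{Initialization by linear programming:}
\begin{enumerate}
\item Find an optimal solution $(\lambda^*,u,v)$ of (\ref{lp}).
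\item Compute the decomposition (\ref{dec}).
\item For $i=1,\dots,q$, replace $t_i$ with 0 or 1, whichever gives the smaller $r(AM)$.
\item Now $M=\Pi_C$ for a table $C$. Return $C$ and a state in its best closed class.
\end{enumerate}

Linear programs with rational data are solved exactly in polynomial time \cite{sch}. Step 3 evaluates fewer than $2L$ chains, whose entries have polynomial bit length. By (\ref{rand}) and Lemma \ref{rank}, the inequality $r(AM)\le\lambda^*$ holds throughout. Together with Lemma \ref{feas} and Theorem \ref{dual}, this proves:

\begin{theorem}\label{main}
Given $b$, counts $(l_s)$ and rational probabilities $(p_s)$, a table $C$ and an initial state attaining its rate can be found in time polynomial in $L$ and the bit length of $p$, such that
$$r(C)\le\lambda^*\le r(a)\qquad\textrm{for every rule $a$ which fits the counts}.$$
In particular, $r(C)\le r(C')$ for every ordered table $C'$ with these counts.
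\end{theorem}

For given $l$ there are at most $l^{n-1}$ choices of counts. For a fixed alphabet size we can try all of them, and obtain in polynomial time a table at least as good as every ordered table on $I$.

\subsection{Example}\label{ex}
The gain over the best spread can be large. Take $b=2$ and $l=4m$. Let there be $m$ rare symbols of count 1 and total probability $\epsilon$, and a symbol 0 of count $3m$. Every split of $z\in I$ into $m+1$ positive parts has $a_s\le z-m\le 7z/8$. By Theorem \ref{dual}, every ordered table on $I$, with any counts, has rate at least $\lg(8/7)>0.19$.

Now put the rare symbols on $[7m,8m)$ and let
$$C(0,3m)=4m,\qquad C(0,3m+i)=6m+i\ \ (1\le i<m),\qquad C(0,y)=y+1\ \ (4m\le y<6m).$$
Take $\lambda=1/(2m+1)$ and $v(4m+i)=i\lambda$ for $0\le i\le2m$. Continue with $v(6m+1)=1-\lambda$ and $v(6m+i)=1-\lambda+v(6m+\lfloor i/2\rfloor)$ for $2\le i<2m$. Then $v$ is nondecreasing, and $u=v\circ C$ satisfies $k_0(x)+u(0,y_0(x))=\lambda+v(x)$. Hence $\lambda^*\le1/(2m+1)+O_m(\epsilon)$.

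The entropy tends to 0 with $\epsilon$. So for 256 symbols, 1020 states and small $\epsilon$, every spread has $\Delta H>0.19$ bits/symbol, while the algorithm gives $\Delta H<0.002$.

\subsection{Correlated sources}
Let us now describe the source by a finite strongly connected directed multigraph. Its vertices are \emph{contexts}. The edges $e:c\to c'$ leaving $c$ are the symbols possible in this context, with probabilities $p_e>0$ summing to 1. This includes irreducible Markov sources of any finite order. Each context has its own counts $l_e$, with the same sum $l$, and its own table $C_c$. All tables act on one state $x\in I$, so the choice of one affects the cost of the others.

Let $\omega$ be the stationary distribution of the contexts. The encoder reads the path backward. From $(c',x)$ it takes an edge $e:c\to c'$ with probability $\tilde p_e=\omega_cp_e/\omega_{c'}$, outputs $k_e(x)$ digits and moves to $(c,C_c(e,y_e(x)))$. The rate of the family $(C_c)$ is defined from this chain as before. Every closed class contains all contexts, so the rate is attained by choosing one initial state for each context.

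\begin{theorem}\label{ctx}
For such a source with rational probabilities and given counts, a family of tables whose rate is at most that of every family of ordered tables with these counts can be found in time polynomial in $L$ and the length of the description of the source.
\end{theorem}
\begin{proof}
Introduce vectors $u_c\prec v_c$ for each context, with $v_c$ nondecreasing, and minimize $\lambda$ subject to
\begin{equation}\label{lpc}
\sum_{e:c\to c'}\tilde p_e\big(k_e(x)+u_c(e,y_e(x))\big)\le\lambda+v_{c'}(x)\qquad\textrm{for all }c',x,
\end{equation}
where the sum is over all edges entering $c'$. Apply (\ref{dec}) in each context, obtaining a block diagonal $M$. Inequality (\ref{rand}) and Lemma \ref{rank} apply to the chain on pairs $(c,x)$, so the same rounding gives a family of rate at most the optimal value.

It remains to show that the rate $\lambda$ of any ordered family is feasible. The proof of Theorem \ref{dual} allows a different table in each step. So $\lambda$ is also the rate of the arithmetic coder which uses the rule of $C_c$ in context $c$. Take a stationary distribution of this coder. Let $\mu_c$ be the distribution of the length given the context $c$, and let $d_c$ be the mean number of digits in a step arriving at $c$. Then $\sum_c\omega_cd_c=\lambda$. The reversed chain of contexts is irreducible with stationary distribution $\omega$, so there are numbers $h_c$ with
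$$h_{c'}-\sum_{e:c\to c'}\tilde p_eh_c=d_{c'}-\lambda .$$
Define $u_c,v_c$ from $\mu_c$ as in Lemma \ref{feas}, and add $h_c$ to all entries of both. Given arrival at $c'$, the edge $e$ and the previous length $z$ have joint probability $\tilde p_e\mu_c(z)$, and the new length has distribution $\mu_{c'}$. Averaging (\ref{id}) with these probabilities gives (\ref{lpc}) with equality.
\end{proof}

\section{Sorted tables}
We return to memoryless sources. There is a way to recognize, and to search for, tables with the guarantee of Theorem \ref{main} without solving the linear program.

\subsection{Sufficient condition}
Call a table \emph{sorted} if it has a nonincreasing stationary distribution. For any distribution $\pi$ on $I$, let $S(\pi)$ be the nonincreasing rearrangement of $\pi A$, seen as a distribution on $I$. A table \emph{sorts} $\pi A$ if $\pi A\Pi_C=S(\pi)$.

Let $(\lambda,u,v)$ satisfy (\ref{lp}). By (\ref{dec}), $u$ is an average of rearrangements of the nondecreasing vector $v$. The rearrangement inequality gives $\pi Au\ge S(\pi)v$, and so
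\begin{equation}\label{sort}
\pi k\le\lambda+(\pi-S(\pi))\,v .
\end{equation}
A nonincreasing stationary distribution of a table satisfies $S(\pi)=\pi$. We have proved:

\begin{theorem}\label{sorted}
Every sorted table has rate at most $\lambda^*$. In particular, an ordered table which is sorted is optimal among ordered tables with its counts.
\end{theorem}

\noindent\textbf{Example:} Take $b=2$, counts $(10,5,2)$, $p=(10,5,2)/17$ and the spread $01020100100120010$. Its stationary distribution, in units of $10^{-4}$, is approximately
$$801,\,778,\,754,\,691,\,672,\,651,\,631,\,579,\,563,\,546,\,526,\,499,\,486,\,471,\,458,\,451,\,444.$$
It is decreasing, so this spread is optimal. Its loss $\Delta H\approx0.00121$ bits/symbol agrees with the result of the exhaustive search in \cite{duda}.

\subsection{Iterated sorting}
A sorted table always exists, provided that it is not required to be ordered.

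\begin{theorem}\label{iter}
Start from any distribution $\pi_0$, and in step $t$ let $C_t$ be any table which sorts $\pi_tA$.
\begin{itemize}
\item[(a)] If $\pi_{t+1}=(\pi_t+S(\pi_t))/2$, then $C_t$ is sorted for all sufficiently large $t$.
\item[(b)] Let $b=2$, and let the symbols of count 1 have total probability $0<\eta<1$. If $\pi_{t+1}=S(\pi_t)$, then $r(C_t)\le r(a)+2(1-\eta)^t/\eta$ for every fitting rule $a$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Neither multiplication by $A$ nor sorting increases $\ell^1$ distances, so $S$ is nonexpansive. Ishikawa's theorem \cite{ish} says that for a nonexpansive map of a compact convex subset of a Banach space into itself, this averaged iteration converges to a fixed point $\pi$. For large $t$, all strict inequalities between entries of $\pi A$ also hold for $\pi_tA$. Then $C_t$ sorts $\pi A$, so the nonincreasing distribution $\pi=S(\pi)$ is stationary for $C_t$.

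(b) The column of $A$ belonging to a symbol of count 1 is constant. Hence $A$ contracts $\ell^1$ distances between distributions by the factor $1-\eta$, and $\delta:=\|\pi_{t+1}-\pi_t\|_1\le2(1-\eta)^t$. If $\pi$ is stationary for $C_t$, then $\|\pi-\pi_t\|_1\le(1-\eta)\|\pi-\pi_t\|_1+\delta$, so $\|\pi-\pi_t\|_1\le\delta/\eta$. The values of $k$ differ by at most 1, which gives $\pi k\le\pi_tk+\delta/(2\eta)$. Finally, (\ref{sort}) with the solution from Lemma \ref{feas} gives $\pi_tk\le r(a)+\delta/2$.
\end{proof}

\section{Hardness of finding the best spread}
We will now show that, unless P${}={}$NP, the table in Theorem \ref{main} cannot be required to be ordered. In this section $b=2$ and $l$ is a power of two.

\begin{theorem}\label{hard}
Given $l$ in unary, a rational distribution $p$ and a rational number $\lambda$, it is NP-complete to decide whether some ordered table on $I$ has rate at most $\lambda$. The same is true when the counts are prescribed.
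\end{theorem}

Both problems are in NP, because rates can be computed in polynomial time. We reduce from monotone 3-SAT, which is NP-complete \cite[problem LO2]{gj}. An instance has variables $1,\dots,N$ and clauses $F_1,\dots,F_m$, each a nonempty set of at most three variables. A \emph{positive} clause requires one of its variables to be true, and a \emph{negative} clause requires one to be false.

The reduction works with the arithmetic coder. Each variable will have two lengths whose best splits cannot both occur in a nested rule. Each clause will have a length whose best splits lead to one of its literals.

\subsection{Tight splits}
\begin{lemma}\label{pot}
Let $n>l/2$ and $Q>0$, and let $G:[1,2l]\to\mathbb R$ satisfy $G(2y)=G(y)+Q$ for $1\le y\le l$. Suppose that
\begin{equation}\label{bell}
\sum_sp_sG(a_s)\le G(z)-Q\lambda\qquad\textrm{for every $z\in I$ and every split $(a_s)$ of $z$.}
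\end{equation}
Call a split \emph{tight} if it gives equality. Then every ordered table on $I$, with any counts, has rate at least $\lambda$. Its rate equals $\lambda$ exactly when its rule is tight at all lengths reachable from $l$.
\end{lemma}
\begin{proof}
Some symbol has count 1. Its part is always 1 or 2, so it leads to $l$ from every length. The chain of lengths therefore has a unique stationary distribution $\mu$, which is positive exactly on the lengths reachable from $l$. Since $Qd(a)=G(\overline a)-G(a)$, stationarity and Theorem \ref{dual} give
\[Q\,r(C)=\sum_z\mu(z)\Big(G(z)-\sum_sp_sG(a_s(z))\Big).\qedhere\]
\end{proof}

\subsection{Construction of the source}
Let $K$ be the least power of two above a sufficiently large fixed polynomial in $N+m$. Below, $o(1)$ denotes a quantity bounded in absolute value by $\mathrm{poly}(N+m)/K$, where the polynomial does not depend on the choice of $K$. Put
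$$R=K^2,\qquad B=K^3,\qquad l=2K^4 .$$

The \emph{main symbols} are the variables $i$ and the \emph{auxiliary} symbols $(j,i)$ for $i\in F_j$. Let $c_t=3$ if $t$ is a variable and $c_t=2$ if it is auxiliary. Define
$$E_j=3N(2m+1-j),\qquad e_i=i,\qquad e_{(j,i)}=E_j-i,$$
$$w_s=0.9\,(1+1/K)^{e_s},\qquad W_j=0.81\,(1+1/K)^{E_j}.$$
The $w_s$ are distinct and equal to $0.9+o(1)$, and $W_1>\dots>W_m$ are $0.81+o(1)$. Exponents of two variables sum to less than $E_m$, those of two auxiliary symbols sum to more than $E_1$, and the $E_j$ are $3N$ apart. Hence
\begin{equation}\label{pairs}
w_sw_t=W_j\quad\Longleftrightarrow\quad\{s,t\}=\{i,(j,i)\}\textrm{ for some }i\in F_j .
\end{equation}
Let us mark the points
$$z_j=2l-(m+1-j)B\ \ (0\le j\le m+1),\qquad Y=z_0,\qquad X=Y-R\sum_tc_t,\qquad Z=2l-2R,$$
and put $J=X/R-Z/(2R)$. Then $X-l=(J-1)R$, $J=(2-o(1))R$ and $J<2R$.

We give every position $x\in I$ a \emph{slope} $\gamma(x)$, and every position in $[l,Z)$ an \emph{owner}. The owner is a main symbol, one of $m$ \emph{probe} symbols, or a \emph{filler}, which is a new symbol owning only this position. There are four regions, and in each of them the slopes are arranged in nonincreasing order.

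\begin{itemize}
\item $[X,Y)$ consists of one \emph{block} for each main symbol $t$. The block has $c_tR$ positions of slope $w_t$. The symbol $t$ owns $J$ consecutive ones, called its \emph{run}, and fillers own the rest.

\item $[Y,Z)$ contains, for every ordered pair $(s,t)$ of main symbols (also for $s=t$), a \emph{group} of $c_t$ positions of slope $w_sw_t$, owned by $s$. By (\ref{pairs}), $5|F_j|$ positions have slope $W_j$. The other positions are fillers, with the $m+1$ slopes $W_1(1+1/K)$ and $W_j/(1+1/K)$, $1\le j\le m$. Their numbers are chosen to fill the region so that, among the positions of slope $W_j$, exactly one lies below $z_j$ if $F_j$ is positive, and all but one do if $F_j$ is negative. Each of these $m+1$ numbers is $(1-o(1))B>0$.

\item $[Z,2l)$ has slope $3/4$.

\item To define $[l,X)$, let $\beta_i$ be the mean slope on $[z_i,z_{i+1})$, where positions in $[Z,2l)$ are counted as $1/4$ instead of $3/4$. Then $\beta_0>W_1>\beta_1>\dots>W_m>\beta_m$, and all these numbers are $0.81+o(1)$. For $1\le j\le i\le m$, probe $j$ owns one position of slope $\sigma\beta_i/W_j$. The other positions are fillers of slope $\sigma$. The number $\sigma$ is chosen so that the slopes in $[l,X)$ sum to $X-l+R/2$.
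\end{itemize}

We have $\sum_{j\le i}(1-\beta_i/W_j)=o(1)$ and $X-l=(2-o(1))R^2$, so $\sigma R=R+1/4+o(1)$. Consequently,
\begin{equation}\label{sea}
\textrm{any $R$ positions in $[l,X)$ have total slope greater than $R$.}
\end{equation}
The function $\gamma$ is nonincreasing on all of $I$, with values between $3/4$ and $\sigma$. Define
$$G(z)=\sum_{l\le x<z}\gamma(x)\quad(z\in I),\qquad G(2l)=Q:=G(Z)+R/2=(1+o(1))\,l,$$
and extend $G$ downward by $G(y)=G(2y)-Q$. Notice that $G$ drops between $2l-1$ and $2l$, and that $B\beta_i=G(z_{i+1})-G(z_i)$.

Let $o_s$ be the number of positions owned by $s$. The probabilities and the intended counts are:
\begin{center}
\begin{tabular}{l|c|c|c}
symbol & $p_s$ & $l_s$ & $l_s+o_s$\\ \hline
main symbol $s$ & $w_s/R$ & $Z/(2R)$ & $Y/R$\\
probe $j$ & $\sigma/(BW_j)$ & $z_j/B$ & $2l/B$\\
filler at $x$ & $\gamma(x)/Q$ & 1 & 2\\
spare symbol & $(1/4+o(1))/Q$ & 1 & 1
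\end{tabular}
\end{center}
The \emph{spare} symbols own nothing. Their number and their common probability will be chosen after the next lemma, so that $\sum l_s=l$ and $\sum p_s=1$.

\subsection{Analysis of a single step}
\begin{lemma}\label{inc}
For $1\le y<2l$, the increments $\Delta_s(y)=p_s(G(y+1)-G(y))$ have the following properties.
\begin{itemize}
\item[(a)] $\Delta_s(y)>\sigma$ for $y<l_s$.
\item[(b)] For $l_s\le y<l_s+o_s$ they are the slopes of the positions owned by $s$, in order, with one exception. The first $J$ increments of a main symbol are $w_s/2$, followed by $J-1$ numbers greater than $w_s$, and their sum is $Jw_s$.
\item[(c)] $\Delta_s(y)<3/4$ for $y\ge l_s+o_s$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g$ be the power of two with $gy\in I$. Then $G(y+1)-G(y)=G(gy+g)-G(gy)$ is the growth of $G$ over the window $[gy,gy+g)\subseteq I$. It is always at most $\sigma g$. It is at least $0.8g$ if the window avoids $[Z,2l)$, and at least $0.8g-1.1R$ whenever $g\ge2R$.

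\emph{Main symbols.} If $y<l_s$, then either $g\ge4R$, or $g=2R$ and the window avoids $[Z,2l)$. The growth is at least $1.6R$, which gives (a). For $y=l_s$ the window is $[Z,2l)$, with growth $R/2$. The next $J-1$ windows have length $R$ and cover $[l,X)$. Each has growth above $R$ by (\ref{sea}), and together they give $JR-R/2$. The following windows cover the blocks, with $c_t$ windows in block $t$. This proves (b). After that, either $g=R$ and the window lies in $[Y,2l)$, so that $\Delta_s(y)\le0.729+o(1)$, or $g\le R/2$, so that $\Delta_s(y)\le0.45+o(1)$.

\emph{Probes.} If $y<z_j/B$, then either $g\ge2B$, or $g=B$ and the window lies below $z_j$. In both cases the growth exceeds $BW_j$. The next windows are $[z_i,z_{i+1})$ for $j\le i\le m$, with increments $\sigma\beta_i/W_j$. After them $g\le B/2$, and $\Delta_s(y)\le\sigma^2/(2W_j)<3/4$.

\emph{Fillers and spare symbols.} We have $\Delta_s(1)=p_sQ$. For $y\ge2$ we have $g\le l/2$, so $\Delta_s(y)\le1/2+o(1)$.
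\end{proof}

We can now fix the spare symbols. In this paragraph sums run over the other symbols. Each of them has $0\le l_s-o_s=o(R)$, and the difference vanishes for fillers. So $f:=\sum(l_s-o_s)=o(R)$. As $\sum o_s=l-2R$, we need $2R-f$ spare symbols. Moreover,
$$Q\sum p_s=\sum p_s\big(G(2l_s)-G(l_s)\big)=G(Z)+o(R).$$
Indeed, the increments in (b) sum to $G(Z)$. The other $f$ increments have windows in $[l,Z)$, so they lie between 0 and $3/4$. The probability left for each spare symbol is thus $(1/4+o(1))/Q$, as stated in the table.

Finally, put $\lambda=-\sum_sp_sG(l_s)/Q$, with the sum over all symbols. The whole instance is rational and can be computed in polynomial time. The fillers alone give $n>l/2$.\\

Call a set $U\subseteq[l,Z)$ \emph{admissible} if no position outside $U$ has a larger slope than a position in $U$, and every run is either contained in $U$ or disjoint from it.

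\begin{lemma}\label{tight}
Inequality (\ref{bell}) holds. The tight splits of $z$ are exactly the vectors
$$a_s=l_s+|\{x\in U:\ s\textrm{ owns }x\}|,$$
where $U$ is admissible and $|U|=z-l$.
\end{lemma}
\begin{proof}
Let $\rho=\gamma(z)$ and $\phi_s(y)=p_sG(y)-\rho y$. For a main symbol, replace the $J$ exceptional increments in Lemma \ref{inc} with their mean $w_s$. This raises $\phi_s$ strictly for $l_s<y<l_s+J$ and leaves it unchanged elsewhere. The slopes owned by a symbol are nonincreasing and $3/4\le\rho\le\sigma$, so Lemma \ref{inc} gives, for every symbol,
$$\phi_s(a_s)\le\phi_s(l_s)+\sum_{x\textrm{ owned by }s}\max(\gamma(x)-\rho,0).$$
Equality holds exactly when $0\le a_s-l_s\le o_s$, and the first $a_s-l_s$ positions of $s$ include all of its positions of slope above $\rho$, none of slope below $\rho$, and do not stop inside its run.

Since $\gamma$ is nonincreasing, the right sides sum to $-Q\lambda-\rho l+G(z)-\rho(z-l)$. The left sides sum to $\sum_sp_sG(a_s)-\rho z$. This gives (\ref{bell}) and the description of equality.
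\end{proof}

\subsection{Spreads and assignments}
Let us see where a tight split with set $U$ leads. Fillers and spare symbols lead to $l$. A probe leads to $l$ or to one of $z_1,\dots,z_m$, and for $z=l$ probe $j$ leads to $z_j$. A main symbol $s$ leads to $Z$ if its run is not in $U$. Otherwise it leads to $X+Ri$, where $i$ is the number of its positions in $U\cap[Y,Z)$. This is an endpoint of a block, unless $U$ \emph{cuts} a group $(s,t)$, that is, contains $h$ of its positions with $0<h<c_t$. In that case $s$ leads to the length
$$z(t,h)=(\textrm{first position of block }t)+hR .$$

A tight split of $z(t,h)$ uses exactly $hR$ positions of block $t$. If $t$ is auxiliary, then $h=1$, the run is longer than $R$, and there are only $2R-J<R$ fillers. So no tight split exists. If $t$ is a variable, the block has $3R-J$ fillers, which is strictly between $R$ and $2R$. A tight split of $z(t,1)$ must then use $R$ fillers. A tight split of $z(t,2)$ must use the run, and hence only $2R-J<R$ fillers. Some filler has part 2 at the smaller length and part 1 at the larger one. Therefore
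\begin{equation}\label{conf}
\textrm{no nested rule is tight at both $z(t,1)$ and $z(t,2)$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{hard}]
Suppose that an ordered table, with any counts, has rate at most $\lambda$. By Lemma \ref{pot}, its rule is tight at all lengths reachable from $l$. In particular it is tight at $l$, so all of $z_1,\dots,z_m$ are reachable. Declare a variable $i$ true if $z(i,1)$ is reachable.

At $z_j$, the set $U$ contains one position of slope $W_j$ if $F_j$ is positive, and all but one if it is negative. So it cuts a group $(s,t)$ with $w_sw_t=W_j$, where $h=1$ or $h=c_t-1$ respectively. The length $z(t,h)$ is reachable and thus has a tight split. Hence $t$ is a variable, and $t\in F_j$ by (\ref{pairs}). For a positive clause $t$ is true. For a negative clause $z(t,2)$ is reachable, so $t$ is false by (\ref{conf}). The formula is satisfied.

Conversely, take a satisfying assignment. Positions of equal slope can be reordered without changing $G$ or $p$. Put the run of a true variable at the end of its block, and the run of a false variable at the beginning. For each clause $F_j$, choose a variable $i$ which satisfies it. Among the positions of slope $W_j$, put one from the group $((j,i),i)$ first if $F_j$ is positive, and last if it is negative.

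Write on each position of $[l,Z)$ its owner, and fill $[Z,2l)$ with the remaining $l_s-o_s$ appearances of each symbol. This is a spread with counts $(l_s)$. For $z\le Z$ its split corresponds to $U=[l,z)$, so it is tight unless $z$ divides a run. Consider the set consisting of $l$, $Z$, $z_1,\dots,z_m$, the endpoints of blocks, the lengths $z(i,1)$ for true $i$ and the lengths $z(i,2)$ for false $i$. None of them divides a run, because $J<2R$. Within this set a group is cut only at the lengths $z_j$, and the cut leads to the chosen literal. So the set is closed under transitions, and the rate is $\lambda$ by Lemma \ref{pot}.

The first implication allowed arbitrary counts and the second used the counts $(l_s)$, so both versions of the theorem follow.
\end{proof}

These instances also show how Theorem \ref{main} avoids the hardness. A fitting rule need not be nested, so it can be tight at both lengths of every variable. Such a rule has rate $\lambda$ whether or not the formula is satisfiable. For an unsatisfiable formula, the algorithm therefore returns a table strictly better than every spread.

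\section{Conclusions}
Reading a spread as an arithmetic coder determines the complexity of choosing it, and shows how to get around this complexity:
\begin{itemize}
\item finding the best spread is NP-hard, with or without prescribed counts,
\item if appearances may be numbered freely, the best spread for given counts can be matched in polynomial time, also jointly over the contexts of a correlated source,
\item for a memoryless source, a nonincreasing stationary distribution certifies that no spread with the same counts is better.
\end{itemize}
The results have the following limits:
\begin{itemize}
\item for alphabets of unbounded size, the counts are an input of the algorithm,
\item the linear program has quadratic size, so it is best suited to tables which are computed once and stored,
\item iterated sorting has cheaper steps, but we bounded its speed only for $b=2$ with a symbol of count 1,
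\item the hard instances have almost as many symbols as states.
\end{itemize}

It remains open whether the best spread is hard to find for a fixed alphabet, or when $p_s=l_s/l$ exactly. We also do not know the complexity of finding the best of all $L!$ tables, or whether free numbering allows the best counts to be matched in polynomial time for large alphabets.

\begin{thebibliography}{99}
\bibitem{duda} J. Duda, Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding, arXiv:1311.2540 (2013).
\bibitem{duda21} J. Duda, Encoding of probability distributions for asymmetric numeral systems, arXiv:2106.06438 (2021).
\bibitem{dy} D. Dub\'e, H. Yokoo, Fast construction of almost optimal symbol distributions for asymmetric numeral systems, IEEE International Symposium on Information Theory (2019).
\bibitem{blanes} I. Blanes, M. Hern\'andez-Cabronero, J. Serra-Sagrist\`a, M. W. Marcellin, Redundancy and optimization of tANS entropy encoders, IEEE Transactions on Multimedia 23 (2021).
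\bibitem{piep} J. Pieprzyk, J. Duda, M. Paw{\l}owski, S. Camtepe, A. Mahboubi, P. Morawiecki, The compression optimality of asymmetric numeral systems, Entropy 25, 672 (2023).
\bibitem{kos} D. Kosolobov, Efficiency of ANS entropy encoders, arXiv:2201.02514 (2022).
\bibitem{steiner} R. S. Steiner, M. De Vita, E. Bezati, Optimal tables for asymmetric numeral systems, arXiv:2504.18541 (2025).
\bibitem{yi} H. Yamamoto, K. Iwata, Asymmetric encoding-decoding schemes for lossless data compression, arXiv:2601.10991 (2026).
\bibitem{gib} J. Gibbons, Coding with asymmetric numeral systems, Mathematics of Program Construction (2019).
\bibitem{sieg} D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, Annals of Probability 4, 914--924 (1976).
\bibitem{manne} A. S. Manne, Linear programming and sequential decisions, Management Science 6, 259--267 (1960).
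\bibitem{pipage} A. A. Ageev, M. I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, Journal of Combinatorial Optimization 8, 307--328 (2004).
\bibitem{rl} J. Rissanen, G. G. Langdon, Arithmetic coding, IBM Journal of Research and Development 23, 149--162 (1979).
\bibitem{moa} A. W. Marshall, I. Olkin, B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer (2011).
\bibitem{sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley (1986).
\bibitem{ish} S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proceedings of the American Mathematical Society 59, 65--71 (1976).
\bibitem{gj} M. R. Garey, D. S. Johnson, \emph{Computers and Intractability}, Freeman (1979).
\end{thebibliography}

\end{document}
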